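# Bayes consistency of never-stopped logistic gradient boosting with boxes and planar five-leaf trees

Claude

*Autonomous unpublished manuscript*

## Abstract

When gradient boosting is run forever with sufficiently rich weak learners, it classifies every training point correctly, including the mislabeled ones. We prove that it can nevertheless attain the Bayes risk, with nothing tuned to the sample size. The algorithm uses the logistic loss, exact least squares fits of the gradient, a fixed step size, and no penalty. The weak learners are either all trees with at most five leaves in the plane, or all multiples of indicators of boxes in a fixed dimension $d\geq2$. We assume that the design density is bounded above and below on the unit cube, that the class probabilities are bounded away from 0 and 1, and that both are piecewise Hölder. The number $t$ of iterations tends to infinity first, and then the sample size. We also show that the output divided by $\log t$ consistently estimates $\mathbb E(Y|X)$, in measure, on the set where this function is nonzero.

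## 1 Introduction

It was noticed early that the test error of boosting often fails to rise after the training error has reached zero (Schapire et al., 1998). Whether a boosting classifier that is never stopped can reach the Bayes risk on noisy data has been debated ever since. Jiang (2002) and Bickel and Ritov (2008) argued that it eventually overfits. Mease and Wyner (2008) presented experiments pointing the other way. Wyner et al. (2017) conjectured that the ensemble averages itself, so that each noisy label affects only a negligible neighborhood.

The classical consistency theorems avoid this regime. They stop the iterations (Zhang and Yu, 2005; Bickel et al., 2006; Bartlett and Traskin, 2007) or constrain the coefficients (Lugosi and Vayatis, 2004). Biau and Cadre (2017), whose work is our starting point, do let gradient boosting run forever. Their weak learners, however, are constant on the cells of a partition that is coarse relative to the sample, and their risk is strongly convex or penalized. The resulting predictor does not interpolate.

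For boosting-type rules that do interpolate, the closest results we know concern a growing number of Gaussian or similar features (Liang and Sur, 2022; Wang et al., 2022; Stojanovic et al., 2024; Su et al., 2026). In fixed dimension, consistent interpolation has been established for local averages with singular weights (Devroye et al., 1998; Belkin et al., 2018) and for median forests (Arnould et al., 2023). The weights of these methods do not depend on the labels, whereas boosting chooses every cut in order to fit them.

The objective of this article is to show that a standard gradient boosting algorithm, run forever, is Bayes consistent in fixed dimension. The algorithm is the second one of Biau and Cadre (2017), which goes back to Friedman (2001). We use it with the logistic loss, and with boxes in dimension $d\geq 2$ or five-leaf trees in the plane. The distribution is piecewise Hölder, has a density bounded above and below, and is noisy everywhere. Section 2 describes this setting. Section 3 shows that the algorithm maximizes a margin. Section 4 proves that every combination that nearly maximizes this margin is consistent, and Section 5 gathers the technical lemmas.

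Our results are asymptotic. The large parameter in the proof is $\log\log n$, so they give no guarantee at practical sample sizes. They do not cover AdaBoost, larger trees, or trees grown greedily from the top down.

## 2 Gradient boosting

### 2.1 Mathematical context

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with values in $\mathscr X\times\{-1,1\}$, where $\mathscr X=[0,1]^d$ and $d\geq2$. We write $P$ for the law of $(X,Y)$ or of $X$, and $P_n$ for the corresponding empirical measure. Integrals with no measure indicated are with respect to the Lebesgue measure $|\cdot|$ on $\mathscr X$. Put
$$m(x)=\mathbb E(Y|X=x),\qquad p(y|x)=\frac{1+ym(x)}2 .$$
A function $F$ predicts $1$ where $F>0$ and $-1$ elsewhere. Its probability of error is $L(F)$, and $L^\star=L(m)$ is the Bayes risk.

**Assumption $\mathbf A_1$.** $X$ has a density $g$ with $0<\inf g\leq\sup g<\infty$, and $\sup|m|<1$.

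**Assumption $\mathbf A_2$.** There are $\alpha\in(0,1]$ and a closed set $S$, whose $\varepsilon$-neighborhood has volume $O(\varepsilon^\alpha)$, such that $g$ and $m$ are $\alpha$-Hölder, with a common constant, on every cube disjoint from $S$.

For example, $X$ may be uniform, and $Y$ may record membership in a region with smooth boundary, flipped with a fixed probability in $(0,1/2)$.

### 2.2 Two classes of weak learners

A *box* is a product of subintervals of $[0,1]$. The class $\mathscr P$ is one of the following.

- **Boxes**, for $d\geq2$: all functions $a\mathbf 1_B$, with $a\in\mathbb R$ and $B$ a box.
- **Trees**, for $d=2$: all binary trees with axis-parallel cuts, at most five leaves, and real leaf values.

A box or leaf that contains no $X_i$ always receives the value 0. Four cuts isolate any rectangle, so the second class contains the first when $d=2$.

### 2.3 The algorithm

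Let $\phi(u)=\log(1+e^{-u})$ and fix $\nu\in(0,8)$. Start from $F_0=0$ and, for $t\geq0$, set
$$u_{t,i}=-Y_i\phi'(Y_iF_t(X_i)),\qquad f_{t+1}\in\arg\min_{f\in\mathscr P}\sum_{i=1}^n(u_{t,i}-f(X_i))^2,\qquad F_{t+1}=F_t+\nu f_{t+1}.$$
Ties may be broken, and cuts placed between data points, in any measurable way.

## 3 Convergence of the algorithm

In this section the sample is fixed and the $X_i$ are distinct. Put $\|f\|^2=\sum_if(X_i)^2$ and
$$\Gamma_n=\inf\Big\{\sum_j\|f_j\|:\ f_j\in\mathscr P,\ \ Y_i\sum_jf_j(X_i)\geq1\text{ for all }i\Big\},$$
the infimum being over finite sums. It is finite, because each point can be isolated by a box. Let $M_t=\min_iY_iF_t(X_i)$.

**Theorem 3.1.** *As $t\to\infty$, we have $M_t=\log t+O(1)$ and $\nu\sum_{k\leq t}\|f_k\|\leq(\Gamma_n+o(1))M_t$.*

Margin maximization of this kind is well known (Rosset et al., 2004; Telgarsky, 2013; Gunasekar et al., 2018). We include a proof for completeness.

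*Proof.* Since $\mathscr P$ is a cone, $\sum_iu_{t,i}f(X_i)\leq\|f_{t+1}\|\|f\|$ for all $f\in\mathscr P$, with equality for $f=f_{t+1}$. As $u_{t,i}$ has the sign of $Y_i$,
$$\Gamma_n^{-1}\sum_i|u_{t,i}|\leq\|f_{t+1}\|\leq\sum_i|u_{t,i}|.\tag{1}$$
Let $C_t=\sum_i\phi(Y_iF_t(X_i))$. From $\phi''\leq1/4$ we get $C_t-C_{t+1}\geq\nu(1-\nu/8)\|f_{t+1}\|^2$. Hence $\|f_t\|\to0$, and $M_t\to\infty$ by (1).

At $+\infty$ we have $\phi''\to0$ and $|\phi'|\sim\phi$. Therefore $C_t-C_{t+1}\sim\nu\|f_{t+1}\|^2$ and $\sum_i|u_{t,i}|\sim C_t$. By (1), $C_t-C_{t+1}$ is of exact order $C_t^2$, so $C_t$ is of exact order $1/t$. Again by (1),
$$\log(C_t/C_{t+1})\geq(1-o(1))\,\nu\|f_{t+1}\|/\Gamma_n .$$
It remains to sum over $t$ and to note that $M_t=\log(1/C_t)+O(1)$. ∎

## 4 Large sample properties

**Theorem 4.1.** *Assume $\mathbf A_1$ and $\mathbf A_2$, let $\mathscr P$ be either class of Section 2.2, and fix $\nu\in(0,8)$. For every $n$, almost surely, $F_t$ makes no training error once $t$ is large enough. Moreover,*
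$$\lim_{n\to\infty}\mathbb E\limsup_{t\to\infty}L(F_t)=L^\star$$
*and*
$$\lim_{n\to\infty}\mathbb E\limsup_{t\to\infty}\int_{\{m\neq0\}}\min\Big(1,\Big|\frac{F_t}{\log t}-m\Big|\Big)\,dP=0 .$$

The condition $d\geq2$ cannot be dropped. On the line, with cuts at midpoints, a combination of trees with no training error is the nearest neighbor rule.

Theorem 4.1 follows from a statement in which the algorithm no longer appears. Put
$$\ell=(d-1)\log\log n,\qquad b=\ell^{1/4},\qquad\sigma=b/\ell ,$$
$$\beta=\operatorname{artanh}m,\qquad s=\sqrt{m/\beta},\qquad\gamma=\int\frac{1-m^2}{s}\,dP,$$
with $s=1$ where $m=0$.

From now on, $o(\cdot)$ and $O(\cdot)$ are understood in probability as $n\to\infty$, and $c,C$ are positive constants that may change from line to line. We use two standard facts without comment. A quantity that is $o(1)$ is bounded, with probability tending to one, by a deterministic null sequence. An $o(\cdot)$ estimate that holds for every fixed $\varepsilon>0$ also holds along some deterministic sequence $\varepsilon_n\to0$.

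**Theorem 4.2.** *Assume $\mathbf A_1$ and $\mathbf A_2$, and let $\mathscr P$ be either class of Section 2.2. Then $\Gamma_n=(1+O(\sigma))\,\gamma n/\sqrt{2\ell}$. Furthermore, let $F=\sum_jf_j$ be a data-dependent finite sum of elements of $\mathscr P$ such that*
$$\min_iY_iF(X_i)\geq1\quad\text{and}\quad\sum_j\|f_j\|\leq(1+\sigma)\Gamma_n .$$
*Then $\int_{\{m\neq0\}}\min(1,|F-m|)\,dP=o(1)$.*

*Proof of Theorem 4.1.* The first claim follows from Theorem 3.1. Let $\delta_t=\int_{\{m\neq0\}}\min(1,|F_t/M_t-m|)\,dP$. By the same theorem, $F_t/M_t$ satisfies the hypotheses of Theorem 4.2 for all large $t$. Apply Theorem 4.2 at the first such $t$ for which $\delta_t\geq\limsup_k\delta_k-1/n$. This gives $\mathbb E\limsup_t\delta_t\to0$.

Since $M_t/\log t\to1$, the last claim follows. Finally, $L(F_t)-L^\star$ is the integral of $|m|$ over the set where $F_t$ and $m$ predict differently, so it is at most $\delta_t$. ∎

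The idea behind Theorem 4.2 is as follows. There are about $ne^\ell=n(\log n)^{d-1}$ essentially different small boxes, a count familiar from random forests (Lin and Jeon, 2006). The least expensive way to fit the noise is to use boxes whose label pattern has probability about $e^{-\ell}$. Finding such a pattern uses up all the freedom in the choice of the box. The chosen boxes must therefore overlap like random ones. Such boxes can fit the labels accurately only if each has a small weight, and then their sum averages out at a new point.

The proof repeatedly samples the boxes of a combination at random and encodes the result. This device is due to Maurey (see Pisier, 1981); for its use with likelihood ratios, see Barron et al. (2008).

### 4.1 The price of interpolation

**Proposition 4.1.** $\Gamma_n\leq(1+O(\sigma))\,\gamma n/\sqrt{2\ell}$.

For a set $B$, let $N(B)$ be the number of $X_i$ in $B$, and let $V(B)=n|B|$. The *cost* of a sum $\sum a_B\mathbf 1_B$ over boxes is $\sum|a_B|\sqrt{N(B)}$.

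*Proof.* We construct a sum of boxes that takes the value $Y_i$ at each $X_i$ and has the stated cost. Cut $\mathscr X$ into $\lfloor n^{1/(2d)}\rfloor^d$ equal cubes. Fix one of them, $A$, disjoint from $S$. Let $m_A,g_A,s_A,p_A$ denote values at its center. All estimates below are uniform in $A$.

Put $\Delta=2m_A$ if $|m_A|\geq1/\ell$, and $\Delta=2/\ell$ otherwise. Let $K$ be the Kullback–Leibler divergence of the law on $\{-1,1\}$ with mean $m_A-\Delta$ from the law with mean $m_A$. Then $K=\Delta^2/(2s_A^2)$, exactly in the first case and up to a factor $1+O(\ell^{-2})$ in the second. Let $M=\lfloor(\ell-b)/K\rfloor$, so that $c\ell\leq M\leq C\ell^3$.

Change $\Delta$ by at most $2/M$ so that the two numbers $M_y=M(1+y(m_A-\Delta))/2$ are integers. This multiplies $\Delta$ by $1+O(1/\ell)$ and changes $MK$ by $O(1)$. With $\zeta=(1-m_A^2)/\Delta$ and $\varrho(y)=M_y/(Mp_A(y))$, we have $|\zeta|\leq C\ell$ and
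$$y=m_A+\zeta(1-\varrho(y)),\qquad\frac{|\zeta|}{\sqrt M}=(1+O(\sigma))\frac{1-m_A^2}{s_A\sqrt{2\ell}}.\tag{2}$$

A *shape* is a vector $(j_1,\dots,j_{d-1})$ of multiples of $\lceil\ell^2\rceil$ in $[0,(\log_2n)/(4d)]$. There are at least $\ell^{-C}e^\ell$ shapes. For each of them, partition $A$ into equal cells, cutting side $k<d$ into $2^{j_k}$ parts and side $d$ into $\lfloor ng_A|A|2^{-\sum j_k}/M\rfloor$ parts. In each cell, the expected number of points with label $y$ is $Mp_A(y)(1+O(n^{-c}))$.

Call a cell *good* if it contains exactly $M_y$ points with label $y$, for both values of $y$. Let $J(x)$ be the number of good cells containing $x$. By Stirling's formula,
$$P_0:=\prod_{y=\pm1}e^{-Mp_A(y)}\frac{(Mp_A(y))^{M_y}}{M_y!}\geq\ell^{-C}e^{b-\ell}.$$
Let $\mu\geq\ell^{-C}e^b$ be $P_0$ times the number of shapes.

Condition on $(X_i,Y_i)=(x,y)$, with $x\in A$. By the multinomial formula, each cell containing $x$ is good with probability $P_0\varrho(y)(1+O(n^{-c}))$. The intersection of two cells of different shapes has $V\leq C\ell^32^{-\ell^2}$, which also bounds, up to a constant, the probability that it contains another point. Applying the multinomial formula to the two differences, we find that both cells are good with probability $(P_0\varrho(y))^2(1+O(e^{-\ell}))$. The first two moments of $J(X_i)$ now give
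$$\mathbb E\big(|J(X_i)/\mu-\varrho(Y_i)|\ \big|\ X_i,Y_i\big)\leq e^{-b/3}.\tag{3}$$

Define $F=m_A+\zeta(1-J/\mu)$ on each such cube $A$, and $F=0$ on the cubes that meet $S$. The constant terms cost $O(\ell n^{3/4})$ in total. The good cells in $A$ cost
$$\frac{|\zeta|}{\sqrt M}\sum_{X_i\in A}\frac{J(X_i)}\mu .$$
By (3), we may replace $J(X_i)/\mu$ by $\varrho(Y_i)$, whose mean given $X_i$ is $1+O(n^{-c})$. By (2) and Chebyshev's inequality, the sum over all cubes is $(1+O(\sigma))\gamma n/\sqrt{2\ell}$.

Finally, (2) and (3) give $\sum_i|F(X_i)-Y_i|=O(n\ell e^{-b/3}+n^{1-c})$. Correcting these errors with boxes that contain one point each costs the same amount, which is negligible. ∎

### 4.2 The structure of nearly optimal combinations

We distinguish three types of boxes, and attach a number $\ell_B$ to each.

- $B$ is *lateral* if $d=2$ and its closure meets the boundary of $\mathscr X$. Then $\ell_B=b$.
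- $B$ is *long* if it is not lateral and has a side of length at least $e^{-\sqrt{\log n}}$. Then $\ell_B=\ell-\frac12\log\log n+b$.
- $B$ is *regular* otherwise. Then $\ell_B=\ell+b$.

Let $R=\lceil\ell^4\rceil$. A *grid interval* is an open interval with endpoints in $2^{-j}\mathbb Z$ and length at most $R2^{-j}$, for some $j\geq0$. Let $\mathscr G$ be the family of boxes that are products of grid intervals and have $V\geq1$.

Any box $B$ with $V(B)\geq2$ contains a box $B^\circ\in\mathscr G$. It is obtained by rounding each side inwards, to a dyadic mesh between $1/R$ and $2/R$ times the length of that side. The difference $B\setminus B^\circ$ consists of at most $2d$ boxes of volume at most $4|B|/R$. If $B$ is lateral, so is $B^\circ$.

Lemma 5.2 provides an exceptional set $\mathscr E$, depending only on the $X_i$, with $|\mathscr E|+P_n(\mathscr E)=O(1/\ell)$. Let $I=\{i:X_i\notin\mathscr E\}$. A box is *standard* if $N(B)\geq1$, $B\not\subset\mathscr E$, and either $B\in\mathscr G$ or $V(B)<R$.

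Let $F$ be as in Theorem 4.2. Expand it over the boxes or leaves of the $f_j$ and apply the reduction of Lemma 5.3(ii). This leaves $F(X_i)$ unchanged for $i\in I$, and changes $F$ by $o(1)$ in Lebesgue measure. We may thus assume that $F=\sum_Ba_B\mathbf 1_B$, where the boxes are standard and may be repeated. Define
$$\lambda_B=\operatorname{sign}(a_B)\sqrt{\frac{2\ell_B}{N(B)}},\qquad\pi_B=\frac{a_B}{\lambda_B},\qquad v_i=\sum_{B\ni X_i}\pi_B\lambda_B^2,$$
$$W=\sum_B|a_B|\sqrt{2\ell_BN(B)}=2\sum_B\pi_B\ell_B=\sum_iv_i .$$

A planar tree with five leaves has at most one leaf that is not lateral. Indeed, such a leaf has depth four, there are at most two leaves of that depth, and their common parent is lateral. The Cauchy–Schwarz inequality, Lemma 5.3(ii) and Proposition 4.1 therefore give, for both classes $\mathscr P$,
$$W\leq\sqrt{2(\ell+5b)}\sum_j\|f_j\|+O(n/\ell)\leq\gamma n+O(\sigma n).\tag{4}$$

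Finally, put $r(x,y)=(y-m(x))/s(x)$, $r_i=r(X_i,Y_i)$, and
$$\Lambda_x(\lambda)=\log\mathbb E\big(e^{\lambda r(X,Y)}\,|\,X=x\big),\qquad G_x(\lambda)=\lambda^2/2-\Lambda_x(\lambda).$$
Lemma 5.1 shows that $G_x\geq0$. Since $\mathbb E|r_i|=\gamma$, we have $\sum_{i\in I}|r_i|=\gamma n+O(n/\ell)$.

**Proposition 4.2.** *With this notation:*

1. *The $v_i$ are uniformly integrable: for each $\varepsilon>0$ there is $M$ with $\sum_iv_i\mathbf 1_{v_i>M}\leq(\varepsilon+o(1))n$.*
2. *$W=\gamma n+O(\sigma n)$, and $\sum_i\min(1,|F(X_i)-Y_i|)=o(n)$.*
3. *$\sum_B\pi_B\sum_{X_i\in B}G_{X_i}(\lambda_B)=O(\sigma n)$.*
4. *For each $c>0$, $\ \sum_{B:\,|\lambda_B|\geq c}\pi_B\big(2\ell_B-\lambda_B\sum_{X_i\in B}r_i\big)_+=O(\sigma n)$.*

Statement 2 and (4) prove the formula for $\Gamma_n$ in Theorem 4.2.

*Proof.* Let $\Psi_i(h)=r_ih-\Lambda_{X_i}(h)$. This is an increasing function of $Y_ih$.

Condition on the $X_i$. Consider all functions $H=\sum\pm K_B\sqrt{2\ell_B/N(B)}\,\mathbf 1_B$, with one integer $K_B\geq0$ for each sign and each standard box. Here, boxes of the same type that contain the same points are identified. For each such $H$, the variable $\exp\sum_{i\in I}\Psi_i(H(X_i))$ has mean 1. By Lemma 5.3(i), the sum of $\exp(-\sum K_B\ell_B)$ over all choices of the integers is at most $\exp(n\ell^Ce^{-b})$. So, by Markov's inequality, with probability tending to one all these $H$ satisfy
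$$\sum_{i\in I}\Psi_i(H(X_i))\leq\sum_BK_B\ell_B+ne^{-b/2}.$$

Fix $\theta\in[e^{-b/4},1]$. Take $H=\sum K_B\lambda_B\mathbf 1_B$ over the boxes of $F$, where the $K_B$ are independent Poisson variables with means $\theta\pi_B$. Then $H(X_i)=\theta F(X_i)+Z_i$, where $Z_i$ is centered with variance $\theta v_i$. Let $\mathbb E'$ denote expectation over the $K_B$. For any numbers $z_i$ with $Y_iz_i\leq Y_iF(X_i)$, the monotonicity of $\Psi_i$ gives
$$\sum_{i\in I}\Big(r_iz_i-\theta^{-1}\mathbb E'\Lambda_{X_i}(\theta z_i+Z_i)\Big)\leq\frac W2+ne^{-b/4}.\tag{5}$$

We need two bounds on the expectation. The first four derivatives of $\Lambda=\Lambda_{X_i}$ are uniformly bounded, and $\Lambda(0)=\Lambda'(0)=0$. In particular $\Lambda$ is Lipschitz, so
$$\theta^{-1}\mathbb E'\Lambda(\theta z_i+Z_i)\leq C\big(|z_i|+\sqrt{v_i/\theta}\big).\tag{6}$$

Next, the function $D_\lambda(z)=\Lambda(z+\lambda)-\Lambda(z)-\lambda\Lambda'(z)$ and its first two derivatives are bounded by $C\lambda^2$, and $D_\lambda(0)=\Lambda(\lambda)$. View $Z_i$ as the value at time 1 of a compensated compound Poisson process $Z_i(\tau)$. Dynkin's formula reads
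$$\mathbb E'\Lambda(\theta z_i+Z_i)=\Lambda(\theta z_i)+\theta\sum_{B\ni X_i}\pi_B\int_0^1\mathbb E'D_{\lambda_B}(\theta z_i+Z_i(\tau))\,d\tau .$$
By Taylor's formula, the integrand is at most $\Lambda(\lambda_B)+C\lambda_B^2\min(1,\theta|z_i|+\theta v_i)$. Put $d_i=\sum_{B\ni X_i}\pi_BG_{X_i}(\lambda_B)$, which lies in $[0,v_i/2]$. If $|z_i|\leq C(1+v_i)$, we obtain
$$\theta^{-1}\mathbb E'\Lambda(\theta z_i+Z_i)\leq\frac{v_i}2-d_i+C\theta+Cv_i\min(1,\theta v_i).\tag{7}$$

*Proof of 1.* Take $z_i=Y_i$. By (4) and (5), the numbers
$$t_i=v_i/2-\mathbf 1_{i\in I}\,\theta^{-1}\mathbb E'\Lambda_{X_i}(\theta Y_i+Z_i)$$
have sum at most $O(\sigma n)$, uniformly in $\theta$. For a large constant $K$, (6) gives $t_i\geq v_i/4$ when $\theta v_i\geq K$. In all cases, (7) gives $t_i\geq-C\theta(1+v_i^2)$. Let
$$e'(\theta)=\sum_{\theta v_i\geq K}v_i,\qquad e''(\theta)=\sum_{\theta v_i<K}\frac{\theta v_i^2}K,\qquad e(\theta)=e'(\theta)+e''(\theta).$$
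We have shown that $e'(\theta)\leq Ce''(\theta)+Cn\theta+O(\sigma n)$. Since $e(\theta/2)\leq e(\theta)-e''(\theta)/2$, it follows that
$$e(\theta/2)\leq(1-c)e(\theta)+Cn\theta+O(\sigma n).$$
Iterating from $e(1)\leq W$ yields
$$\sum_iv_i\min(1,\theta v_i)\leq Cn\theta^c+O(\sigma n),\qquad e^{-b/4}\leq\theta\leq1 .$$
This proves statement 1. From now on, take $\theta=e^{-b/4}$. The last two terms of (7) then sum to $O(\sigma n)$.

*Proof of 2 and 3.* Take $z_i=Y_i\min(Y_iF(X_i),2)$. Inequalities (5) and (7) give
$$\sum_{i\in I}|r_i|\min(Y_iF(X_i),2)+\sum_{i\in I}d_i+\frac12\sum_{i\notin I}v_i\leq W+O(\sigma n).$$
The first sum is at least $\sum_{i\in I}|r_i|$, and $|r_i|\geq c$. Comparison with (4) proves statements 2 and 3. It also shows that $\sum_{i\notin I}v_i=O(\sigma n)$.

*Proof of 4.* Let $F'$ be the part of $F$ formed by the boxes that contribute a positive term to the sum in statement 4. Let $W'$ be their contribution to $W$. As $|\lambda_B|\geq c$, we have $|F'(X_i)|\leq Cv_i$. Apply (5) and (7) to $F-F'$, with $z_i=Y_i-F'(X_i)$, bounding the error terms by means of the original $v_i$. We get
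$$\gamma n-\sum_{i=1}^nr_iF'(X_i)\leq W-W'+O(\sigma n).$$
By (4), $W'-\sum_ir_iF'(X_i)\leq O(\sigma n)$, which is the claim. ∎

### 4.3 Self-averaging

We now complete the proof of Theorem 4.2. Up to a null set, $\{m\neq0\}$ is a countable union of closed cubes that avoid $S$ and on which $m$ does not vanish. By symmetry of the labels, it suffices to prove that $F-m\to0$ in measure on one such cube $U$, with $m>0$ on $U$.

Write $F\approx F'$ when $F-F'\to0$ in measure on $U$, for both the Lebesgue measure and $P_n$. Put
$$\rho(x,y)=\frac{p(-y|x)}{p(y|x)},\qquad T(B)=\sum_{X_i\in B}\log\rho(X_i,Y_i).$$
Note that $\mathbb E(\rho(X,Y)|X)=1$. On $U$, put
$$\bar h=\frac{1+m^2}{2m},\qquad\bar w=\frac{1-m^2}{2m},$$
and let $\bar w=0$ outside $U$. Then $\bar h-\bar w=m$ and $\bar h-y=\rho\bar w$ on $U$.

A data-dependent object is *compressible* if, with probability tending to one, it belongs to a deterministic list of size $e^{o(n)}$. A deterministic function of finitely many compressible objects is compressible.

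**Step 1: reduction to extremal boxes.** Call a family of boxes of $F$ *cheap* if its cost is $o(n/\sqrt\ell)$. For regular boxes, this means that $\sum\pi_B=o(n/\ell)$.

We first show that the boxes that are not regular form a cheap family. If $f_j$ gives rise to a regular box in the reduction, other than the added ones, let $c_j$ be its cost. Otherwise let $c_j=0$. Lateral and added boxes contribute $o(n)$ to $W$, and long boxes have $\ell_B\leq(1-c)\ell$. Hence
$$W\leq\sqrt{2\ell}\sum_j\big(c_j+\sqrt{1-c}\,(\|f_j\|-c_j)\big)+o(n).$$
By (4) and Proposition 4.2(2), $\sum_j(\|f_j\|-c_j)=o(n/\sqrt\ell)$. The other boxes of the $f_j$ cost at most $\sqrt5\sum_j(\|f_j\|^2-c_j^2)^{1/2}$, which is $o(n/\sqrt\ell)$ by the Cauchy–Schwarz inequality.

Next, call $B$ *tiny* if $N(B)\leq c_0\ell$, where $c_0$ is a small constant. If $B$ is tiny and not lateral, then $|\lambda_B|$ is large, so $G_x(\lambda_B)\geq\lambda_B^2/4$ for all $x$. By Proposition 4.2(3), these boxes have cost $O(\sigma n/\sqrt\ell)$. By Lemma 5.2, they satisfy
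$$\sum|a_B|(N(B)+V(B))\leq C\ell\sum|a_B|=O(\sigma\sqrt\ell\,n)=o(n).$$
This is where the precision $\sigma=o(\ell^{-1/2})$ is needed. A tiny lateral box has $N(B)+V(B)\leq C(N(B)+b)\leq C\sqrt{\ell N(B)}$, so the same sum over these boxes is also $o(n)$. We may therefore delete all tiny boxes.

Regular boxes have diameter $o(1)$. Those not contained in $U$ affect $F$ on $U$ only near the boundary of $U$, and we delete them too.

Consider a regular box $B\subset U$, and let $\lambda^\star=-2\beta s$, which is negative and continuous on $U$. By Lemma 5.1 and Proposition 4.2(3), the boxes with $\sup_B|\lambda_B-\lambda^\star|>\varepsilon$ form a cheap family. By Proposition 4.2(4), so do the remaining boxes with $\lambda_B\sum_{X_i\in B}r_i<(2-\varepsilon)\ell$. Let $\varepsilon\to0$ slowly, and call the boxes that are left *extremal*. Since $\log\rho=\lambda^\star r-(\lambda^\star)^2/2$, they satisfy
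$$a_B<0,\qquad c\ell\leq N(B)\leq C\ell,\qquad V(B)\leq C\ell,\qquad T(B)\geq(1-o(1))\ell .\tag{8}$$

The cheap boxes that remain have $N(B)>c_0\ell$. By Lemma 5.2, $c\ell\leq V(B)\leq CN(B)$. Replace each of them that is not in $\mathscr G$ by $B^\circ$. Outside $\mathscr E$, this removes at most $C\ell$ points and a volume of at most $C/n$ from each box. The resulting $L^1$ error is $O(\ell\sum|a_B|/n)=o(1)$ for both measures. Lemma 5.4(ii) now gives a compressible function $h$ such that
$$F\approx h-w,\qquad w=\sum_{B\text{ extremal}}\omega_B\mathbf 1_B,\qquad\omega_B=|a_B| .\tag{9}$$
Here $\sum\omega_B=O(n/\ell)$. Also $w(X_i)\leq Cv_i$, so the $w(X_i)$ are uniformly integrable.

**Step 2: preparing the extremal boxes.** Deleting boxes of total weight $\sum\omega_B=o(n/\ell)$ changes $w$ by $o(1)$ in $L^1$, for both measures. Such changes preserve (9) and uniform integrability. By uniform integrability, boxes that together cover $o(n)$ sample points have total weight $o(n/\ell)$. We make four modifications.

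(a) Since $\sum_{X_i\in\mathscr E}w(X_i)=o(n)$, we may assume that every box has $o(\ell)$ points in $\mathscr E$. By Lemma 5.2, replacing $B$ by $B^\circ$ then removes $o(\ell)$ points. We make this replacement. Now all boxes belong to $\mathscr G$ and satisfy (8), with
$$T(B)\geq(1-\varepsilon_n)\ell\tag{10}$$
for a deterministic sequence $\varepsilon_n\to0$. We take $\varepsilon_n\geq\ell^{-1/2}$.

(b) Given the $X_i$, the variable $e^{T(B)}$ has mean 1. By Bernstein's inequality, a fixed box with $V(B)\leq C\ell$ satisfies both (10) and $|N(B)-nP(B)|>\varepsilon\ell$ with probability at most $2e^{-(1-\varepsilon_n+c\varepsilon^2)\ell}$. As $|\mathscr G|\leq n\ell^Ce^\ell$, there are $o(n/\ell)$ such boxes, and we delete them. Consequently,
$$P_nw=Pw+o(1).\tag{11}$$

(c) Choose a maximal subfamily in which distinct boxes satisfy
$$V(B\triangle B')\geq\sqrt{\varepsilon_n}\,\ell .\tag{12}$$
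Transfer the weight of every other box to a member of this subfamily with which it violates (12). The symmetric difference consists of at most $4d$ boxes with $V=o(\ell)$. By Lemma 5.2 and (a), it contains $o(\ell)$ points. So $w$ changes by $o(1)$ in both $L^1$ norms.

(d) Let $k(B)$ be the integer part of $-\log_2$ of the length of the first side of $B$. Put $k_j=k_0+j\lceil\ell^2\rceil$, where $\lceil\ell^2\rceil\leq k_0<2\lceil\ell^2\rceil$. For $j\geq1$, define the *block*
$$\mathscr G_j=\{B\in\mathscr G:\ B\subset U,\ V(B)\leq C\ell,\ k_{j-1}+2\ell\leq k(B)\leq k_j-2\ell\}.$$
By averaging, we can choose $k_0$ so that the boxes lying in no block carry a fraction $O(1/\ell)$ of the weight. We delete them, and call the final family $\mathscr B$.

There are $O(\log n)$ nonempty blocks. In a given block, at most $\ell^C(\log n)^{d-2}$ vectors of mesh sizes occur. For each of them, at most $R^{2d}$ boxes contain a given point. Thus
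$$\sum_{B\in\mathscr G_j}\mathbf 1_B\leq\ell^Ce^\ell/\log n .\tag{13}$$

Let $\mathscr A_j$ be the $\sigma$-field on $\mathscr X$ generated by $x_2,\dots,x_d$ and the first $k_j$ binary digits of $x_1$. Let $E_j$ denote conditional expectation given $\mathscr A_j$, under the Lebesgue measure. A box $B\in\mathscr G_j$ belongs to $\mathscr A_j$, up to a null set. Put
$$e_B=E_{j-1}\mathbf 1_B,\qquad D=\sum_{B\in\mathscr B}\omega_Be_B .$$
The function $e_B$ is a combination of at most two disjoint boxes $B^+\in\mathscr G$, with coefficients at most $|B|/|B^+|\leq e^{-\ell}$. By Lemma 5.4(ii), $D$ is within $o(1)$ of a compressible function $D'$ in $L^2$ of the Lebesgue measure.

**Step 3: the averages of $w$.** We claim that
$$P_n(wu)=P(w\rho u)+o(1)\tag{14}$$
for every uniformly bounded compressible function $u(x,y)$. We also claim that
$$\sum_{B\in\mathscr B\cap\mathscr G'}\omega_B=o(n/\ell)\tag{15}$$
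for every compressible family $\mathscr G'\subset\mathscr G$ with $|\mathscr G'|\leq ne^{(1-c)\ell}$.

To prove both claims, let $\mathscr G'\subset\mathscr G$ be any compressible family and let $0\leq u\leq1$. Let $w'$ be the part of $w$ coming from $\mathscr G'$. Select each box of $\mathscr B\cap\mathscr G'$ independently with probability $1-e^{-\kappa\omega_B}$. The union $A$ of the selected boxes contains $x$ with probability $1-e^{-\kappa w'(x)}$.

Apply Lemma 5.4(iii) to $\Psi=\mathbf 1_A(\log\rho+\delta u)$, where $0\leq\delta\leq1$, and average over the selection. We have $Pe^\Psi-1=P(\mathbf 1_A\rho(e^{\delta u}-1))$, whose average is at most $\kappa(\delta P(w'\rho u)+C\delta^2)$. Divide by $\kappa n$ and let $\kappa\to0$ slowly, using uniform integrability on the empirical side. We obtain
$$\frac1n\sum_{B\in\mathscr B\cap\mathscr G'}\omega_B\Big(T(B)-\log\ell-\log^+\frac{|\mathscr G'|}n\Big)+\delta\big(P_n(w'u)-P(w'\rho u)\big)\leq C\delta^2+o(1).$$

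With $\delta=0$, this and (10) give (15). With $\mathscr G'=\mathscr G$, the first term is at least $-o(1)$, and letting $\delta\to0$ gives one inequality in (14). The other follows by using $1-u$ and (11). Linearity extends (14) to bounded $u$.

*Identification of $h$.* By (9) and Proposition 4.2(2), $w-(h-y)\to0$ in $P_n$-measure on $U$. In particular $P_n(U\cap\{|h|>M\})\leq C/M+o(1)$. By Lemma 5.4(i), the same holds for $P$.

Let $u_0=\operatorname{sign}(h-\bar h)\mathbf 1_{U\cap\{|h|\leq M\}}$. Apply (14) to $u(x,y)=u_0(x)\mathbf 1_{y=y_0}/p(-y_0|x)$. Uniform integrability and Lemma 5.4(i) give
$$\int\frac{h-y_0}{\rho(\cdot,y_0)}\,u_0\,dP=\int wu_0\,dP+o(1),\qquad y_0=\pm1 .$$
Subtracting these two relations yields
$$\int\frac{4m}{1-m^2}(h-\bar h)u_0\,dP=o(1).$$
As $M$ is arbitrary, $h\to\bar h$ in measure on $U$. By Lemma 5.4(i), this holds for $P_n$ as well. Therefore
$$h\approx\bar h\qquad\text{and}\qquad P_n|w-\rho\bar w|=o(1).\tag{16}$$

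*Identification of $D$.* Now let $u_0=\operatorname{sign}(D'-\bar w)$ and $\chi=u_0g$. By (14), (16) and Lemma 5.4(i), $\int(w-\bar w)\chi=o(1)$.

For $B\in\mathscr G_j$, we have $\int(\mathbf 1_B-e_B)\chi=\int_B(E_j\chi-E_{j-1}\chi)$. Let $\mathscr G'$ consist of the boxes, in all blocks, for which this quantity exceeds $\varepsilon|B|$ in absolute value. Each of them satisfies $\int_B(E_j\chi-E_{j-1}\chi)^2\geq\varepsilon^2/n$. By (13) and the orthogonality of martingale differences,
$$|\mathscr G'|\leq\varepsilon^{-2}n\ell^Ce^\ell/\log n\leq ne^{(1-c)\ell}.$$
This family is determined by $\chi$ and $k_0$, so it is compressible. By (15), and since $\varepsilon$ is arbitrary, $\int(w-D)\chi=o(1)$. Hence $\int(D'-\bar w)\chi=o(1)$, which gives
$$\int|D-\bar w|=o(1).\tag{17}$$

**Step 4: a Poisson limit at a new point.** Let $\kappa=1/(1+\sup\rho\bar w)$. By (16), the boxes with $\kappa\omega_B>1$ cover $o(n)$ sample points, and we delete them. This preserves (16) and (17).

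Form a random family $\mathscr H$ by selecting each $B\in\mathscr B$ independently with probability $\kappa\omega_B$. Let $H=\sum_{B\in\mathscr H}\mathbf 1_B$, and let $\mathbb E'$ denote expectation over $\mathscr H$. We claim that, for every fixed bounded measurable $\chi$ and every $z\in[0,1]$,
$$\mathbb E'\int\chi\,z^H=\int\chi\,e^{-(1-z)\kappa\bar w}+o(1).\tag{18}$$

The argument is the classical martingale one (cf. Freedman, 1974). Let $H_j$ be the indicator of the union of the boxes in $\mathscr H\cap\mathscr G_j$, and let $q_j=E_{j-1}H_j$. By Lemma 5.5,
$$\int\Big|H-\sum_jH_j\Big|=o(1),\qquad\int\Big|\sum_{B\in\mathscr H}e_B-\sum_jq_j\Big|=o(1),\qquad\int\sum_jq_j^2=o(1).$$
At each point, $\sum_{B\in\mathscr H}e_B$ has mean $\kappa D$ and variance at most $e^{-\ell}\kappa D$. By (17), $\sum_jq_j-\kappa\bar w\to0$ in measure, jointly in $x$ and $\mathscr H$.

Let $\tau$ be the first $j$ for which $q_j>1/2$ or $q_1+\dots+q_j>1+\kappa\sup\bar w$. This time is predictable, and it is infinite outside a set of measure $o(1)$. The product
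$$\prod_{j<\tau}\frac{z^{H_j}}{1-(1-z)q_j}$$
is uniformly bounded and has conditional mean 1 given $\mathscr A_0$. It differs from $z^He^{(1-z)\kappa\bar w}$ by $o(1)$ in measure. Since $k_0\to\infty$, the function $\chi e^{-(1-z)\kappa\bar w}$ is within $o(1)$, in $L^1$, of an $\mathscr A_0$-measurable function. This proves (18).

By the Stone–Weierstrass theorem, the sequences $(z^k)_{k\geq0}$ span a dense subspace of the convergent sequences. So, in such integrals, $H$ may be replaced by a Poisson variable with mean $\kappa\bar w(x)$ whenever the function applied to $H$ is eventually constant.

**Step 5: all the weights are small.** Fix $\delta>0$ and an integer $M$. Apply Lemma 5.4(iii), with $\mathscr G'=\mathscr G$, to
$$\Psi=\min(H,M)\log\rho-\kappa(\rho-1)\bar w-\delta\mathbf 1_{H=0},$$
and average over $\mathscr H$. Put
$$\Pi=Pe^{-\kappa\rho\bar w},\qquad\Pi_n=\frac1n\sum_i\prod_{B\ni X_i}(1-\kappa\omega_B).$$
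We evaluate the terms of the inequality, up to errors that vanish as $n\to\infty$ and then $M\to\infty$.

By Step 4, $\mathbb E'Pe^\Psi-1$ tends to $-(1-e^{-\delta})\Pi$. By uniform integrability, and since $P((\rho-1)\bar w)=0$, the quantity $\mathbb E'P_n\Psi$ equals
$$\frac\kappa n\sum_B\omega_BT(B)-\delta\Pi_n$$
up to such an error. The coding term is at most $(\kappa/n)\sum_B\omega_B\ell+o(1)$, and by (10) it is cancelled by the sum above. What remains is $\delta\Pi_n\geq(1-e^{-\delta})\Pi-o(1)$. Letting $\delta\to0$, we conclude that
$$\Pi_n\geq\Pi-o(1).$$

On the other hand, $1-t\leq e^{-t-t^2/2}$ on $[0,1]$, so
$$\Pi_n\leq\frac1n\sum_ie^{-\kappa w(X_i)}\exp\Big(-\frac{\kappa^2}2\sum_{B\ni X_i}\omega_B^2\Big).$$
By (16), $P_ne^{-\kappa w}=\Pi+o(1)$, and $w(X_i)\leq1/\kappa$ for all but $o(n)$ indices. It follows that, for each $\varepsilon>0$, the boxes with $\omega_B>\varepsilon$ cover $o(n)$ sample points. Their total weight is therefore $o(n/\ell)$, and they cover a volume $o(1)$.

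Consequently, outside a set of volume $o(1)$,
$$\mathbb E'z^{H(x)}=\prod_{B\ni x}\big(1-(1-z)\kappa\omega_B\big)=e^{-(1-z)\kappa w(x)}+o(1).$$
Insert this in (18), with $\chi=e^{(1-z)\kappa\bar w}$, for $z=0$ and $z=1/2$. We obtain
$$\int\big(e^{-\kappa(w-\bar w)/2}-1\big)^2=o(1).$$
Thus $w\to\bar w$ in Lebesgue measure. By (9) and (16), $F\to\bar h-\bar w=m$ in measure on $U$. Theorem 4.2 is proved. ∎

## 5 Some technical lemmas

The inequality in the first lemma is due to Kearns and Saul (1998). The proof uses the tangent bound of Jaakkola and Jordan (2000).

**Lemma 5.1.** *We have $G_x\geq0$. With $\lambda^\star=-2\beta s$, we have $\log\rho=\lambda^\star r-(\lambda^\star)^2/2$. If $|m(x)|\geq\varepsilon$ and $|\lambda-\lambda^\star(x)|\geq\varepsilon$, then $G_x(\lambda)\geq c(\varepsilon)\lambda^2$.*

*Proof.* Put $z=\beta+\lambda/s$. Then $\Lambda_x(\lambda)=\log\cosh z-\log\cosh\beta-m\lambda/s$, so
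$$G_x(\lambda)=\frac{s^2}2(z^2-\beta^2)-(\log\cosh z-\log\cosh\beta).$$
The function $t\mapsto\log\cosh\sqrt t$ is strictly concave, with derivative $s^2/2$ at $t=\beta^2$. Hence $G_x\geq0$, with equality only for $z=\pm\beta$, that is, for $\lambda\in\{0,\lambda^\star\}$. Tilting by $\lambda^\star$ exchanges the two class probabilities, which gives the formula for $\log\rho$.

Finally, $G_x(\lambda)/\lambda^2$ tends to $1/2$ as $|\lambda|\to\infty$. It extends continuously to $\lambda=0$ with the value $(1-(1-m^2)/s^2)/2$, which is positive for $m\neq0$. Compactness concludes the proof. ∎

**Lemma 5.2.** *There is a set $\mathscr E$, depending only on the $X_i$, with $|\mathscr E|+P_n(\mathscr E)=O(1/\ell)$, such that every box $B\not\subset\mathscr E$ satisfies*
$$N(B)\leq C(V(B)+\ell),\qquad V(B)\leq C(N(B)+\ell_B).$$
*Moreover, for each $\varepsilon>0$ there is $\varepsilon'>0$ such that, for large $n$, every such box with $V(B)\leq\varepsilon'\ell$ has $N(B)\leq\varepsilon\ell$.*

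*Proof.* Let $Q$ be a product of dyadic intervals with $V(Q)\geq1$. Let $9Q$ be its closed concentric dilate by the factor 9, intersected with $\mathscr X$. Put
$$\iota(Q)=N(Q)\log\frac{N(Q)}{nP(Q)}-N(Q)+nP(Q).$$
Chernoff's bound gives $\mathbb P(\iota(Q)\geq t)\leq2e^{-t}$. Call $Q$ *abnormal* in either of two cases:

- $\iota(Q)\geq6\ell$;
- $9Q$ is lateral, $V(Q)\leq\ell^2$, and $\iota(Q)\geq b$.

Let $\mathscr E$ be the union of the sets $9Q$ over abnormal $Q$.

The total volume of all the $Q$ is at most $C(\log n)^d\leq Ce^{2\ell}$. Among those with sides $2^{-j_1}$ and $2^{-j_2}$, the ones with $9Q$ lateral have total volume at most $C(2^{-j_1}+2^{-j_2})$. So the boxes eligible for the second case have total volume at most $C\log\ell$. Since $\mathbb EN(9Q)^2\leq CV(Q)^2$, the Cauchy–Schwarz inequality gives
$$\mathbb E\big(|\mathscr E|+P_n(\mathscr E)\big)\leq Ce^{-\ell}+Ce^{-b/2}\log\ell .$$

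Given $B\not\subset\mathscr E$, enlarge it inside $\mathscr X$ to a box $B'$ with $V(B')=\max(V(B),4^d)$. Consider the dyadic boxes whose sides are more than a quarter and at most a half of those of $B'$. At most $6^d$ of them meet $B'$, and one has its interior inside $B'$. Each $Q$ that meets $B'$ satisfies $9Q\supset B$, so it is not abnormal. All the claims follow from the resulting bounds on $\iota(Q)$. When $B$ is lateral and $V(Q)>\ell^2$, the bound $\iota(Q)<6\ell$ already gives $V(Q)\leq CN(Q)$. ∎

**Lemma 5.3.** *(i) We have $|\mathscr G|\leq n\ell^Ce^\ell$. The standard boxes of a given type cut out at most $n\ell^Ce^{\ell_B-b}$ distinct subsets of the sample.*

*(ii) Let $F=\sum a_B\mathbf 1_B$ have cost $O(n/\sqrt\ell)$, with all $N(B)\geq1$. Replace each $B$ with $V(B)\geq R$ by $B^\circ$, and delete the boxes contained in $\mathscr E$. One can then add standard boxes of total cost $O(n\ell^{-3/2})$ so that the resulting sum $\tilde F$ consists of standard boxes, agrees with $F$ at every $X_i\notin\mathscr E$, and satisfies $\int_{\mathscr X\setminus\mathscr E}|\tilde F-F|=o(1)$.*

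*Proof.* (i) Count the dyadic boxes with $V\geq R^{-d}$ by summing over their side lengths. There are at most $n\ell^C(\log n)^{d-1}$ of them. At most $n\ell^C(\log n)^{d-3/2}$ have a side of length at least $e^{-\sqrt{\log n}}/R$. For $d=2$, at most $n\ell^C$ lie within $R$ cells of the boundary.

A box of $\mathscr G$ is determined by the dyadic box at its lower corner and by one of $R^d$ choices of lengths. This proves the bounds for $\mathscr G$.

A standard box with $V(B)<R$ lies in a set $9Q$ as in the preceding proof, with $V(9Q)\leq CR$. By Lemma 5.2, $N(9Q)\leq CR$. Boxes cut out at most $(CR)^{2d}$ subsets of these points, and (i) follows.

(ii) Let $B\not\subset\mathscr E$ have $V=V(B)\geq R$, so that $V\leq CN(B)$. Split $B$ into $B^\circ$ and at most $2d$ remainders. Split each remainder of volume at least $2/n$ in the same way, and continue.

Generation $k$ has at most $(2d)^k$ remainders, each of volume at most $(4/R)^k|B|$. So the pieces $A\neq B^\circ$ of the final partition number at most $C\sqrt{V/R}$, and they satisfy $\sum_A\sqrt{V(A)}\leq C\sqrt{V/R}$. Ignore those contained in $\mathscr E$.

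Keep the pieces that belong to $\mathscr G$ and contain a sample point. By Lemma 5.2, they satisfy
$$\sum_A\sqrt{N(A)}\leq C\sqrt{\ell V/R}\leq C\ell^{-3/2}\sqrt{N(B)}.$$
Each of the other pieces has $N(A)+V(A)\leq C\ell$, for a total of at most $C\sqrt{N(B)}/\ell$. Discard them.

After summing over $B$, the error outside $\mathscr E$ is $O(\ell^{-3/2})$ in $L^1$, for both the Lebesgue measure and $P_n$. Correct the error at each $X_i\notin\mathscr E$ with the degenerate box $\{X_i\}$. These corrections cost $O(n\ell^{-3/2})$. ∎

**Lemma 5.4.** *(i) If $u$ is compressible and uniformly bounded, then $P_nu-Pu=o(1)$.*

*(ii) Let $Q$ be the Lebesgue measure or its average with $P_n$. Let $f=\sum a_B\mathbf 1_B$, with $B\in\mathscr G$ and $\sum|a_B|\sqrt{nQ(B)}=o(n/\sqrt\ell)$. Then $f$ is within $o(1)$ of a compressible function in $L^2(Q)$.*

*(iii) Let $\xi$ be compressible and let $\mathscr G'\subset\mathscr G$ be determined by $\xi$. For each $\mathscr H\subset\mathscr G'$, let $\Psi_{\mathscr H}(x,y)$ be a bounded function determined by $(\xi,\mathscr H)$. Then, simultaneously for all $\mathscr H$,*
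$$nP_n\Psi_{\mathscr H}\leq n\big(Pe^{\Psi_{\mathscr H}}-1\big)+|\mathscr H|\Big(\log\ell+\log^+\frac{|\mathscr G'|}n\Big)+o(n).$$

*Proof.* (i) Use Hoeffding's inequality and a union bound.

(ii) Choose a signed power of two $\mu_B$, with the sign of $a_B$, such that $\ell/4<\mu_B^2\,nQ(B)\leq\ell$. Let the $K_B$ be independent Poisson variables with means $a_B/\mu_B$. Then $\sum K_B$ has mean $o(n/\ell)$. The mean squared distance from $\sum K_B\mu_B\mathbf 1_B$ to $f$ in $L^2(Q)$ is $\sum a_B\mu_BQ(B)=o(1)$.

Some realization therefore has $o(n/\ell)$ terms and error $o(1)$. Each term is one of at most $ne^{C\ell}$ possibilities. The number of multisets of $o(n/\ell)$ such terms is $e^{o(n)}$.

(iii) Let $K$ be the factor that multiplies $|\mathscr H|$. For each fixed value of $\xi$,
$$\sum_{\mathscr H}e^{-K|\mathscr H|}\leq\exp\big(|\mathscr G'|e^{-K}\big)\leq e^{n/\ell}.$$
Each variable $\exp(nP_n\Psi_{\mathscr H}-n\log Pe^{\Psi_{\mathscr H}})$ has mean 1. Sum over $\mathscr H$ and over the list of values of $\xi$, apply Markov's inequality, and use $\log t\leq t-1$. ∎

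**Lemma 5.5.** *For the family $\mathscr B$ of Step 2, put $\mathscr B_j=\mathscr B\cap\mathscr G_j$. Then*
$$\sum_j\sum_{B\neq B'\in\mathscr B_j}|B\cap B'|=o(1)\qquad\text{and}\qquad\sum_j\int\Big(\sum_{B\in\mathscr B_j}e_B\Big)^2=o(1).$$

*Proof.* We bound the expectations of the larger sums that run over all boxes of $\mathscr G_j$ satisfying (10). In the first sum we keep only the pairs satisfying (12). Summing over the possible values of $k_0$ costs a factor $O(\ell^2)$.

Let $P_{B,B'}$ be the probability that both $B$ and $B'$ satisfy (10). Since $\mathbb Ee^{T(B)}=1$, we always have $P_{B,B'}\leq e^{-(1-\varepsilon_n)\ell}$.

On $U$, $\mathbb E(\sqrt\rho\,|X)=\sqrt{1-m^2}\leq1-c$. Hence $\mathbb Ee^{(T(B)+T(B'))/2}\leq e^{-cV(B\triangle B')}$. Under (12), this gives
$$P_{B,B'}\leq e^{-(1-\varepsilon_n+c\sqrt{\varepsilon_n})\ell}.$$

Call $B$ and $B'$ *close* if $V(B\cap B')\geq1$. Close boxes intersect and have corresponding sides within a factor $C\ell$, so each $B$ is close to at most $\ell^C$ boxes. If $B$ and $B'$ are not close, then $\mathbb Ee^{T(B)+T(B')}\leq C$, and so $P_{B,B'}\leq Ce^{-2(1-\varepsilon_n)\ell}$.

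By (13), $\sum_j\sum_{B\in\mathscr G_j}|B|\leq\ell^Ce^\ell$. The bound (13) also holds with $e_B$ in place of $\mathbf 1_B$. Therefore the pairs that are not close contribute at most $\ell^Ce^{2\varepsilon_n\ell}/\log n$ to either expectation.

The close pairs contribute at most $\ell^Ce^{(\varepsilon_n-c\sqrt{\varepsilon_n})\ell}$ to the first expectation. Since $\int e_Be_{B'}\leq e^{-\ell}|B|$, they contribute at most $\ell^Ce^{-(1-\varepsilon_n)\ell}$ to the second. All three bounds tend to zero, because $\log n=e^{\ell/(d-1)}$ and $\ell^{-1/2}\leq\varepsilon_n\to0$. ∎
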